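\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\dd}{\,{\rm d}}

\title{\bf Identifiability of correlated Fr\'echet random variables from their weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unit-Fr\'echet distribution is the law of $W=X_1/(X_1+X_2)$ for a particular bivariate extreme vector $(X_1,X_2)^\top$ with Fr\'echet margins of shape $\alpha$. In this paper, we ask what can be recovered from the denominator. More precisely, we determine when the separate laws of the weighted sums $X_1+tX_2$, $t\in T$, identify a bivariate extreme distribution with Fr\'echet margins whose shape, scales and dependence function are all unknown. For $\alpha\geqslant1$, any two sums suffice and one does not. For $\alpha<1$, the sums suffice if and only if $T$ is not contained in a geometric progression. Thus the weights $1,2,3$ always suffice, whereas for $\alpha<1$ all the powers of $2$ together do not even decide whether $\PP(X_1<X_2)$ exceeds $1/2$. For the dependent pair behind the unit-Fr\'echet distribution, two sums suffice if and only if $\alpha>1/2$. The proofs identify the law of a weighted sum with an X-ray of an unbounded convex set.
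\end{abstract}

\section{Introduction}

A pair of positive random variables can be split into a total $X_1+X_2$ and a share $W=X_1/(X_1+X_2)$. Many models with unit support are obtained by keeping the share and discarding the total. \cite{NK06} studied the ratio of independent Fr\'echet variables, and \cite{Wang12} studied the tail of the ratio of jointly Fr\'echet variables. \cite{VQ25} introduced the unit-Fr\'echet (UF) distribution as the share of a correlated Fr\'echet pair, and examined its identifiability, its symmetry and the stress-strength probability $\PP(X_1<X_2)$.

For a bivariate extreme distribution with known margins, the law of the share determines the whole dependence structure \citep{CFG97,GKR98}. It is natural to ask the same question about the total. The question matters when only aggregates are recorded, as with the losses of a few portfolios $X_1+tX_2$ observed over different periods. The tail of such a sum has been studied \citep[cf.][]{Falk07}, but we are not aware of results on what its full law says about the pair.

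This is a problem of the type initiated by \cite{CW36}. Finitely many linear combinations do not determine a general bivariate law, and infinitely many may also fail \citep{BMR97}. Finitely many are known to suffice in some special classes. \cite{Heppes56} treated laws with a given finite number of support points, \cite{JK18} and \cite{GJ20} treated laws supported on certain curves and on quadrics, and \cite{FMR23} treated elliptical laws. None of these results covers bivariate extreme distributions, whose dependence is described by an arbitrary convex function.

We give a complete answer for Fr\'echet margins with a common shape $\alpha$ (Theorem \ref{thm-main}). If $\alpha\geqslant 1$, any two weighted sums identify the joint law. If $\alpha<1$, a set of weights identifies every joint law exactly when it is not contained in a geometric progression. No smoothness is assumed, and the margins need not be known. We also give conditions under which an individual law is, or is not, identified by two sums (Theorems \ref{thm-two} and \ref{thm-never}). For the model of \cite{VQ25} with $\rho>0$, these conditions meet at $\alpha=1/2$.

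Our starting point is that the law of a weighted sum is equivalent to the chord lengths, in one direction, of a convex level set of the joint distribution function. Convex sets were used to describe max-stable laws by \cite{Molchanov08}, in different coordinates. Recovering a convex body from its chord lengths is Hammer's X-ray problem \citep[see][Chapter 1]{Gardner06}. It was solved by \cite{GM80}, who showed that four suitable directions suffice and that no three do. Their theorem does not apply to our sets, which are unbounded, but we borrow their idea of following components of equal area in the symmetric difference of two sets. The example in Theorem \ref{thm-geom} is a hyperbolic counterpart of their pair of regular polygons. The dynamics obtained by exchanging endpoints of chords also appears in \cite{JK18}. The dependence on $\alpha$ has no counterpart in these works. It comes from the restriction that max-stability places on the level set near its asymptotes.

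Section \ref{sec-prelim} fixes the notation and introduces the level set. Section \ref{sec-law} expresses the laws of sums and differences through this set. The identifiability results are proved in Section \ref{sec-ident}. Section \ref{sec-appl} applies them to the UF model, to the logistic model and to symmetry, and Section \ref{sec-concl} concludes.

\section{Preliminaries}\label{sec-prelim}

We write $f\asymp g$ when $f/g$ stays between two positive constants. The letter $c$ denotes a positive constant that may change from line to line.

\subsection{Bivariate extreme distributions with Fr\'echet margins}

A Pickands function is a convex function $A$ on $[0,1]$ such that $\max\{w,1-w\}\leqslant A(w)\leqslant1$. For $\alpha>0$, let $\mathcal F_\alpha$ be the class of laws of vectors $(X_1,X_2)^\top$ with cumulative distribution function (for $x,y>0$)
\begin{align}\label{cdf}
F(x,y)=\exp\{-\ell(\xi,\eta)\},\qquad
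\xi=\left(\frac{x}{\sigma_1}\right)^{-\alpha},\quad
\eta=\left(\frac{y}{\sigma_2}\right)^{-\alpha},
\end{align}
where $\sigma_1,\sigma_2>0$ and
\[
\ell(\xi,\eta)=(\xi+\eta)\,A\left(\frac{\xi}{\xi+\eta}\right)
\]
for some Pickands function $A$. These are all the bivariate extreme distributions whose margins are Fr\'echet with location $0$ and shape $\alpha$ \citep[Chapter 5]{Resnick08}. The function $\ell$ is convex, homogeneous of degree one and nondecreasing in each variable, and $\max\{\xi,\eta\}\leqslant\ell(\xi,\eta)\leqslant\xi+\eta$.

Put $\mathcal F=\bigcup_{\alpha>0}\mathcal F_\alpha$. We say that a set $T\subset(0,\infty)$ \emph{identifies} a law in $\mathcal F$ if no other law in $\mathcal F$ gives the same distribution to $X_1+tX_2$ for each $t\in T$. Only the separate laws of the sums enter this definition. Objects attached to a second law are marked with a tilde.

\subsection{The level set}

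The \emph{level set} of the law \eqref{cdf} is
\[
D=\{(x,y):F(x,y)\geqslant e^{-1}\}=\{(x,y)\in(0,\infty)^2:\ell(\xi,\eta)\leqslant1\},
\]
and its boundary is denoted by $\Gamma$. If $Z$ is a standard Fr\'echet variable of shape $\alpha$, then $Z^{-\alpha}$ is standard exponential. By homogeneity,
\begin{align}\label{mixture}
F(x,y)=\PP\big((x,y)\in ZD\big).
\end{align}
In particular, $\alpha$ and $D$ determine the law.

The set $D$ is closed and convex, it is stable under increasing either coordinate, and
\[
\{\xi+\eta\leqslant1\}\subset D\subset[\sigma_1,\infty)\times[\sigma_2,\infty).
\]
Hence the functions
\[
h(x)=\min\{y:(x,y)\in D\},\quad x>\sigma_1,\qquad
j(y)=\min\{x:(x,y)\in D\},\quad y>\sigma_2,
\]
are convex and nonincreasing, with limits $\sigma_2$ and $\sigma_1$ at infinity. By convexity, their slopes on $[z,\infty)$ are $O(1/z)$ as $z\to\infty$.

For $t>0$, we call $D\cap\{x+ty=r\}$ the \emph{$t$-chord of level $r$}. The function $\ell(\xi,\eta)$ is strictly convex along each line $x+ty=r$, because $\xi$ and $\eta$ are, and because $\ell$ strictly increases when both arguments do. Therefore $x+ty$ attains its minimum $r_t$ on $D$ at a single point $P_t$, and it is strictly monotone on each of the two arcs of $\Gamma$ that start at $P_t$. For $r>r_t$, the chord is a nondegenerate segment with one endpoint on each arc. The ordinates $y_t^-(r)<y_t^+(r)$ of its \emph{lower} and \emph{upper} endpoints are continuous in $r$. The \emph{X-ray} of $D$ with weight $t$ is the continuous function
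\[
m_t(r)=y_t^+(r)-y_t^-(r)\quad\text{for } r>r_t,\qquad m_t(r)=0\quad\text{for } r\leqslant r_t.
\]
As $r\to\infty$, the lower endpoint goes to infinity along the graph of $h$, and the upper endpoint along the graph of $j$. Consequently,
\begin{align}\label{asympt}
t\,m_t(r)=r-\sigma_1-t\sigma_2+o(1).
\end{align}

Not every convex curve bounds a level set. The following criterion will be used to construct examples. For a positive $C^2$ function $h$, write
\[
Q[h](x)=h''(x)+(\alpha+1)\,h'(x)\left[\frac1x-\frac{h'(x)}{h(x)}\right].
\]

\begin{lemma}\label{lem-adm}
Let $h:(\sigma_1,\infty)\to(\sigma_2,\infty)$ be a decreasing $C^2$ bijection, and let $\eta=\phi(\xi)$ be its graph in the coordinates of \eqref{cdf}. Then
\begin{align}\label{phi-Q}
\phi''(\xi)=-\frac{\sigma_2^\alpha}{\alpha\sigma_1^{2\alpha}}\,
\frac{x^{2\alpha+2}}{h(x)^{\alpha+1}}\,Q[h](x).
\end{align}
If $Q[h]\geqslant0$, then $\{y\geqslant h(x)\}$ is the level set of a law in $\mathcal F_\alpha$ with scales $\sigma_1,\sigma_2$.
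\end{lemma}

\begin{proof}
We have $\phi'(\xi)=(\sigma_2/\sigma_1)^\alpha(x/h)^{\alpha+1}h'$, and a second differentiation gives \eqref{phi-Q}. If $Q[h]\geqslant0$, then $\phi$ is concave and decreases from $\phi(0)=1$ to $\phi(1)=0$. The region of the quadrant below its graph is convex and lies between the unit triangle and the unit square. Its gauge $\ell$ is therefore convex and homogeneous, with $\max\{\xi,\eta\}\leqslant\ell\leqslant\xi+\eta$. So $A(w)=\ell(w,1-w)$ is a Pickands function, and the corresponding law has the required level set.
\end{proof}

\section{The law of a linear combination}\label{sec-law}

We shall use the following cancellation rule. If $b$ is bounded and continuous on $(0,\infty)$, then
\[
\E[b(r/Z)]=r^{-\alpha}\int_0^\infty b(v^{1/\alpha})\exp(-v/r^\alpha)\dd v .
\]
Hence, by uniqueness of the Laplace transform,
\begin{align}\label{cancel}
\E[b(r/Z)]=0\ \text{ for all } r>0\quad\Longrightarrow\quad b=0.
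\end{align}

\begin{proposition}[Sums]\label{prop-sum}
Let $t>0$. Two laws in $\mathcal F$ give the same distribution to $X_1+tX_2$ if and only if $\alpha=\wt\alpha$ and $m_t=\wt m_t$. In this case, $\sigma_1+t\sigma_2=\wt\sigma_1+t\wt\sigma_2$.
\end{proposition}

\begin{proof}
The sum lies between $\max\{X_1,tX_2\}$ and twice this variable, which is Fr\'echet of shape $\alpha$. Thus its tail is of order $r^{-\alpha}$, and its law determines $\alpha$. By Tonelli's theorem and \eqref{mixture},
\begin{align}\label{sum-id}
\E\big[(r-X_1-tX_2)_+\big]
=t\int_0^{r/t}F(r-ty,y)\dd y
=t\,\E\big[Z\,m_t(r/Z)\big],\qquad r>0.
\end{align}
The left-hand side is a primitive of the distribution function of the sum, so $\alpha$ and $m_t$ determine this distribution. The converse follows from \eqref{sum-id} and \eqref{cancel} with $b(r)=[m_t(r)-\wt m_t(r)]/r$, which is bounded by $1/t$. The last assertion follows from \eqref{asympt}.
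\end{proof}

\begin{proposition}[Differences]\label{prop-diff}
Let $t>0$. Two laws in $\mathcal F_\alpha$ give the same distribution to $X_1-tX_2$ if and only if $\wt D=D+\kappa(t,1)$ for some $\kappa\in\mathbb R$. In this case, $\sigma_1-t\sigma_2=\wt\sigma_1-t\wt\sigma_2$.
\end{proposition}

\begin{proof}
The line $x-ty=r$ meets $D$ in a half-line $y\geqslant n_t(r)$. Since $D$ is stable under increasing either coordinate, $n_t(r)$ is nonincreasing and $r+tn_t(r)$ is nondecreasing. Thus $n_t$ is Lipschitz. For $r\in\mathbb R$, the function $F(r+ty,y)-F(ty,y)$ has constant sign. Integrating it over $y>0$, first directly and then by \eqref{mixture}, we get
\[
\frac1t\int_0^r\PP(X_1-tX_2>v)\dd v=\E\big[Z\{n_t(0)-n_t(r/Z)\}\big].
\]
By \eqref{cancel}, used separately for $r>0$ and $r<0$, the two distributions agree if and only if $\wt n_t-n_t$ is a constant $\kappa$. This means that $\wt D=D+\kappa(t,1)$. Comparing asymptotes, we obtain $(\wt\sigma_1,\wt\sigma_2)=(\sigma_1,\sigma_2)+\kappa(t,1)$.
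\end{proof}

\begin{remark}
The classical formula for the ratio \citep{CFG97,GKR98} can also be read from $D$. Suppose that $h$ is a smooth decreasing bijection onto $(\sigma_2,\infty)$, and put $V=-\log F$. By homogeneity and Euler's identity,
\[
\PP(X_1\leqslant zX_2)=\int_0^\infty\partial_2F(zy,y)\dd y
=\frac{\partial_2V(z,1)}{z\,\partial_1V(z,1)+\partial_2V(z,1)}.
\]
Since $h'=-\partial_1V/\partial_2V$ on $\Gamma$, this gives
\begin{align}\label{ratio}
\PP\left(W\leqslant\frac{x}{x+h(x)}\right)=\frac{h(x)}{h(x)+x|h'(x)|}.
\end{align}
\end{remark}

\section{Identifiability properties}\label{sec-ident}

By Proposition \ref{prop-sum}, the laws of two sums determine $\alpha$, $\sigma_1$ and $\sigma_2$. It remains to decide when the X-rays determine $D$.

\subsection{Crossings of two level curves}

Let $s,t>0$ and let $x$ be large. Starting from $(x,h(x))$, follow the $s$-chord to its upper endpoint $(j(y),y)$, and then follow the $t$-chord to its lower endpoint. The abscissa $\Phi=\Phi_{s,t}(x)$ of the final point satisfies
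\[
x+sh(x)=j(y)+sy,\qquad j(y)+ty=\Phi+th(\Phi).
\]
Near infinity, $h$ and $j$ are bounded, and their slopes on $[z,\infty)$ are $O(1/z)$. Hence, uniformly in $x'>x$,
\begin{align}\label{Phi}
\Phi_{s,t}(x)=\frac ts\,x+O(1),\qquad
\frac{\Phi_{s,t}(x')-\Phi_{s,t}(x)}{x'-x}=\frac ts+O\left(\frac1x\right).
\end{align}
In particular, $\Phi_{s,t}$ is an increasing homeomorphism near infinity, with inverse $\Phi_{t,s}$.

In the next two lemmas, we consider two \emph{different} laws in $\mathcal F$ that give the same distribution to $X_1+sX_2$ and to $X_1+tX_2$, where $s<t$. They have the same margins, and $D\neq\wt D$. We write
\[
\lambda=t/s>1,\qquad \mathcal C=\{x>\sigma_1:h(x)=\wt h(x)\}.
\]
For $\tau\in\{s,t\}$, the $\tau$-chords of $D$ and $\wt D$ of a given level have equal lengths. So they coincide as soon as they have the same lower endpoint or the same upper endpoint.

\begin{lemma}\label{lem-cross}
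Both $\mathcal C$ and $(\sigma_1,\infty)\setminus\mathcal C$ are unbounded.
\end{lemma}

\begin{proof}
Suppose first that $h=\wt h$ near infinity, and let $\tau\in\{s,t\}$. Then the $\tau$-chords of high level coincide. Let $r^*$ be the smallest level above which they all coincide. Since $D\ne\wt D$, we have $r^*>r_\tau=\wt r_\tau$. By continuity, the two chords of level $r^*$ are the same nondegenerate segment, with lower endpoint $L$ and upper endpoint $U$.

The curves $\Gamma$ and $\wt\Gamma$ share the arc that runs from $L$ to infinity along the horizontal asymptote. They share no longer arc containing it, since otherwise the chords of levels slightly below $r^*$ would coincide too. This describes $L$ without reference to $\tau$, and the same holds for $U$. The segment $LU$ then has both slopes $-1/s$ and $-1/t$, a contradiction.

Suppose next that $\mathcal C$ is bounded, say $h<\wt h$ near infinity. Put $\chi=\mathbf 1_D-\mathbf 1_{\wt D}$. Then $\chi\geqslant0$ where $x$ is large. At high levels, the $t$-chord of $\wt D$ is that of $D$ shifted upwards. On such a line, $\chi$ is positive only below the lower endpoint of the chord of $\wt D$, whose ordinate is bounded. Thus $\chi\leqslant0$ where $y$ is large.

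For large $y_0$, consider the half-planes
\[
H_\tau=\{x-\sigma_1-1+\tau(y-y_0)\leqslant0\},\qquad\tau\in\{s,t\}.
\]
They meet $D\cup\wt D$ in bounded sets, and equality of the X-rays gives $\int_{H_s}\chi=\int_{H_t}\chi=0$. Hence
\begin{align}\label{wedge}
\int_{H_t\setminus H_s}\chi=\int_{H_s\setminus H_t}\chi .
\end{align}
On $H_s\setminus H_t$ we have $y>y_0$, so the right-hand side is nonpositive. On $H_t\setminus H_s$ we have
\[
0<s(y_0-y)<x-\sigma_1-1\leqslant t(y_0-y).
\]
If $\chi\neq0$ at such a point, then $y\leqslant\max\{h(\sigma_1+1),\wt h(\sigma_1+1)\}$, so $x$ is large and $\chi=1$. Moreover, the interior of this wedge meets the open set $\{h(x)<y<\wt h(x)\}$, for instance above $x=(s+t)y_0/2$. The left-hand side of \eqref{wedge} is therefore positive, a contradiction.
\end{proof}

A \emph{gap} is a nonempty interval $(a,b)$ that is disjoint from $\mathcal C$ and has $a,b\in\mathcal C$.

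\begin{lemma}\label{lem-gaps}
For large $x$, we have $x\in\mathcal C$ if and only if $\Phi_{s,t}(x)\in\mathcal C$. Moreover, there are gaps $(a_n,b_n)$, $n\geqslant0$, and a number $\Delta>0$ such that
\[
a_n\asymp\lambda^n,\qquad b_n-a_n\asymp\lambda^n,\qquad
\int_{a_n}^{b_n}|h(x)-\wt h(x)|\dd x=\Delta .
\]
\end{lemma}

\begin{proof}
If $x\in\mathcal C$ is large, the two $s$-chords through $(x,h(x))$ have the same lower endpoint, so they coincide. The two $t$-chords through their common upper endpoint then coincide as well, and $\Phi_{s,t}(x)\in\mathcal C$. The converse follows by exchanging $s$ and $t$. Thus $\Phi_{s,t}$ maps distant gaps onto gaps.

Over a distant gap, the graphs of $h$ and $\wt h$ enclose a region. In the area-preserving coordinates $(r,y)=(x+sy,y)$, its area is the integral of $|y_s^--\wt y_s^-|$ between the levels of the two crossing points. Since $m_s=\wt m_s$, this integrand equals $|y_s^+-\wt y_s^+|$. So the corresponding arcs of upper endpoints enclose a region of the same area. The same argument with $t$ carries this region to the region over the image gap. Thus $\Phi_{s,t}$ preserves the area over a gap.

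By Lemma \ref{lem-cross}, there is a gap $(a_0,b_0)$ with $a_0$ as large as we wish. Let $(a_n,b_n)$ be its successive images. The first estimate in \eqref{Phi} gives $a_n\asymp\lambda^n$. The second gives
\[
b_n-a_n=\lambda^n(b_0-a_0)\prod_{k<n}\big[1+O(1/a_k)\big]\asymp\lambda^n. \qedhere
\]
\end{proof}

\subsection{Identifiability from two sums}

Max-stability limits the area that two level curves can enclose near an asymptote. The limit is measured by the distance from $A$ to its tangent at $0$,
\[
B(w)=A(w)-1-A'(0)\,w ,
\]
where $A'(0)\in[-1,0]$ is the right derivative. The function $B$ is nonnegative and nondecreasing, and $B(w)=o(w)$ as $w\downarrow0$.

\begin{theorem}\label{thm-two}
Any two distinct weights identify a law in $\mathcal F_\alpha$ for which
\begin{align}\label{flat}
\liminf_{w\downarrow0}\frac{B(w)}{w^{1/\alpha}}=0 .
\end{align}
If $\alpha\geqslant1$, this condition holds for every law in $\mathcal F_\alpha$.
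\end{theorem}

\begin{proof}
Suppose that a different law gives the same distributions to the two sums, and take the gaps of Lemma \ref{lem-gaps}. Let $w_n$ be the value of $w=\xi/(\xi+\eta)$ at the point $(a_n,h(a_n))$. Since $1\leqslant\xi+\eta\leqslant2$ on $\Gamma$, we have $w_n\asymp\lambda^{-n\alpha}$. At this point $\ell=\wt\ell=1$, so $A(w_n)=\wt A(w_n)$. Letting $n\to\infty$ in the difference quotients at $0$, we get $A'(0)=\wt A'(0)$. Hence $B(w_n)=\wt B(w_n)$ and, by monotonicity,
\begin{align}\label{AB}
|A(w)-\wt A(w)|=|B(w)-\wt B(w)|\leqslant B(w_n),\qquad 0\leqslant w\leqslant w_n .
\end{align}

Let $n$ be large and $x\in(a_n,b_n)$. Denote by $(\xi,\eta)$ and $(\xi,\wt\eta)$ the coordinates \eqref{cdf} of $(x,h(x))$ and $(x,\wt h(x))$. Since $h$ and $\wt h$ are nonincreasing, $w\leqslant w_n$ at both points. By \eqref{AB},
\[
|\wt\ell(\xi,\eta)-\wt\ell(\xi,\wt\eta)|
=|\wt\ell(\xi,\eta)-\ell(\xi,\eta)|\leqslant2B(w_n).
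\]
Between the two points, $\partial\wt\ell/\partial\eta=\wt A(w)-w\wt A'(w)\geqslant1-2w\geqslant1/2$ almost everywhere. Therefore $|\eta-\wt\eta|\leqslant4B(w_n)$. Both $\eta$ and $\wt\eta$ are close to $1$, so $|h(x)-\wt h(x)|\leqslant cB(w_n)$. Integrating over the gap, we obtain
\[
0<\Delta\leqslant c\lambda^nB(w_n)\leqslant c\,w_n^{-1/\alpha}B(w_n).
\]
Since $B$ is nondecreasing and $w_{n+1}\asymp w_n$, the ratio $B(w)/w^{1/\alpha}$ stays away from zero as $w\downarrow0$. This contradicts \eqref{flat}.

Finally, if $\alpha\geqslant1$, then $B(w)/w^{1/\alpha}\leqslant B(w)/w\to0$.
\end{proof}

By exchanging $X_1$ and $X_2$, we see that the analogue of \eqref{flat} at $w=1$ is also sufficient.

\subsection{The role of geometric progressions}

A \emph{geometric progression} is a set $\{t_0q^k:k\in\mathbb Z\}$ with $t_0>0$ and $q>1$.

\begin{theorem}\label{thm-dense}
If $T\subset(0,\infty)$ is not contained in a geometric progression, then $T$ identifies every law in $\mathcal F$.
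\end{theorem}

\begin{proof}
Suppose that two different laws give the same distribution to each sum with weight in $T$. Lemma \ref{lem-gaps}, applied to two of the weights, gives gaps with $a_n\to\infty$ and $\theta=\inf_n b_n/a_n>1$.

The multiplicative group generated by the ratios of elements of $T$ is not cyclic, so it is dense in $(0,\infty)$. Choose an element $\mu=\prod_{i=1}^k(t_i/s_i)$ of this group in $(1,\theta)$, where $s_i,t_i\in T$. Let $\Phi$ be the composition of the maps $\Phi_{s_i,t_i}$. For large $n$, the first assertion of Lemma \ref{lem-gaps} gives $\Phi(a_n)\in\mathcal C$. On the other hand, \eqref{Phi} gives $\Phi(a_n)=\mu a_n+O(1)\in(a_n,b_n)$. This is impossible, since $(a_n,b_n)$ is a gap.
\end{proof}

For $\alpha<1$, the condition on $T$ cannot be weakened.

\begin{theorem}\label{thm-geom}
Let $0<\alpha<1$ and $q>1$. There is a law in $\mathcal F_\alpha$, with $\sigma_1=\sigma_2=1$, such that
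\[
X_1+q^kX_2\eqd X_2+q^kX_1\quad\text{for every } k\in\mathbb Z,
\qquad\text{but}\qquad \PP(X_1<X_2)>\frac12 .
\]
\end{theorem}

\begin{proof}
Put $u=x-1$, $v=y-1$ and $\omega=2\pi/\log q$. For small $\varepsilon>0$, define
\[
h(x)=1+f(u),\qquad f(u)=\frac{1+\varepsilon\sin(\omega\log u)}{u},\quad u>0 .
\]
Uniformly in $u>0$, we have $uf=1+O(\varepsilon)$, $u^2f'=-1+O(\varepsilon)$ and $u^3f''=2+O(\varepsilon)$. Hence $h$ is a decreasing bijection of $(1,\infty)$, and
\[
u^3Q[h](x)=2-(\alpha+1)\left(\frac{u}{1+u}+\frac1{1+u}\right)+O(\varepsilon)
=1-\alpha+O(\varepsilon)>0 .
\]
By Lemma \ref{lem-adm}, $D=\{u>0,\ v\geqslant f(u)\}$ is the level set of a vector $(X_1,X_2)^\top$ with law in $\mathcal F_\alpha$ and unit scales. The level set $\wt D$ of $(X_2,X_1)^\top$ is the image of $D$ under $(u,v)\mapsto(v,u)$.

Let $t=q^k$. Since $f(u/t)=tf(u)$, the set $D$ is invariant under $(u,v)\mapsto(u/t,tv)$. Hence the map $(u,v)\mapsto(tv,u/t)$ sends $D$ onto $\wt D$. This map preserves each line $u+tv=r$, on which it acts by the reflection $v\mapsto r/t-v$. Thus $m_t=\wt m_t$, and Proposition \ref{prop-sum} gives the equality in distribution.

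Finally, $h(2)=2$ and $h'(2)=-1+\varepsilon\omega$. By \eqref{ratio}, the law of $W$ is continuous and $\PP(X_1<X_2)=1/(2-\varepsilon\omega)>1/2$.
\end{proof}

\subsection{Characterization of the identifying sets}

Up to a factor, a nonzero linear combination of $X_1$ and $X_2$ is a margin, a sum $X_1+tX_2$ or a difference $X_1-tX_2$, with $t>0$. The following theorem covers every family of such combinations.

\begin{theorem}[Identifiability]\label{thm-main}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] A set $T\subset(0,\infty)$ identifies every law in $\mathcal F_\alpha$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $\alpha\geqslant1$ and $T$ has at least two elements;
\item[(ii)] $\alpha<1$ and $T$ is not contained in a geometric progression.
\end{enumerate}
\item[(b)] Let $\mathcal L$ be a family of pairwise nonproportional, nonzero linear combinations. Their distributions distinguish any two laws in $\mathcal F_\alpha$ if and only if either $\mathcal L$ contains a difference and at least one other element, or the weights of the sums in $\mathcal L$ satisfy (i) or (ii).
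\end{enumerate}
\end{theorem}

\begin{proof}
(a) Sufficiency follows from Theorems \ref{thm-two} and \ref{thm-dense}. For necessity, suppose first that $T\subset\{t\}$. Take $\sigma_1=t\sigma_2$ and a Pickands function that is not symmetric about $1/2$. The vector $(tX_2,X_1/t)^\top$ has the same margins and the same weighted sum as $(X_1,X_2)^\top$, but its Pickands function is $A(1-w)$. Suppose next that $\alpha<1$ and $T\subset\{t_0q^k:k\in\mathbb Z\}$. With the pair of Theorem \ref{thm-geom}, the vectors $(X_1,X_2/t_0)^\top$ and $(X_2,X_1/t_0)^\top$ have different laws, while their sums with weights in $T$ agree in distribution.

(b) In both examples above, the two laws have the same margins. So (a) settles the case where $\mathcal L$ contains no difference. A single difference $X_1-tX_2$ does not distinguish $(tZ,Z)^\top$ from $(2tZ,2Z)^\top$.

Finally, suppose that two laws agree on $X_1-tX_2$ and on a nonproportional combination $aX_1+bX_2$. By Proposition \ref{prop-diff}, $\wt D=D+\kappa(t,1)$. The law of $aX_1+bX_2$ determines $a\sigma_1+b\sigma_2$, trivially for a margin and by Propositions \ref{prop-sum} and \ref{prop-diff} otherwise. Hence $\kappa(at+b)=0$. Since $at+b\neq0$, we conclude that $D=\wt D$.
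\end{proof}

\subsection{Laws that no two sums identify}

The law in Theorem \ref{thm-geom} was built to fit the weights. We now fix the law in advance and show that the exponent in \eqref{flat} is sharp.

\begin{theorem}\label{thm-never}
Consider a law in $\mathcal F_\alpha$, $\alpha<1$, whose Pickands function is infinitely differentiable on $(0,1)$ and satisfies
\begin{align}\label{curved}
A''(w)\geqslant c\,[w(1-w)]^{1/\alpha-2},\qquad
|A^{(k)}(w)|\leqslant c_k\,[w(1-w)]^{1-k},\quad k\geqslant2,
\end{align}
for some positive constants $c$ and $c_k$. For any $0<s<t$, infinitely many other laws in $\mathcal F_\alpha$ have the same margins and give the same distributions to $X_1+sX_2$ and $X_1+tX_2$.
\end{theorem}

\begin{proof}
We perturb one arc of $\Gamma$ and propagate the perturbation so that every chord is merely translated. Put $\lambda=t/s$.

\medskip
\noindent\emph{Step 1: admissible perturbations.}
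The curve $\ell=1$ is parametrized by $(\xi,\eta)=(w,1-w)/A(w)$. Put $A_1=A+(1-w)A'$ and $A_2=A-wA'$. Since $A''>0$, the function $A_1$ increases strictly from $1+A'(0)\geqslant0$, and $A_2$ decreases strictly from $1$ to $1-A'(1)\geqslant0$. Both are thus positive on $(0,1)$. The curve is the graph of a smooth decreasing bijection $\phi$ of $(0,1)$, with
\[
\phi'=-\frac{A_1}{A_2},\qquad\phi''=-\frac{A^3A''}{A_2^3}.
\]
By \eqref{phi-Q}, the curve $\Gamma$ is the graph of a smooth function $h$ with $h'<0$ and $h''\geqslant Q[h]>0$.

As $w\downarrow0$, we have ${\rm d}\xi/{\rm d}w=A_2/A^2\to1$. By \eqref{curved}, the $k$th derivatives of $\xi$ and $\eta$ with respect to $w$ are $O(w^{1-k})$ for $k\geqslant1$. The chain rule then gives $\phi^{(k)}(\xi)=O(\xi^{1-k})$. Now $h=\sigma_2\phi(\xi)^{-1/\alpha}$ and $w\asymp\xi\asymp x^{-\alpha}$. Using also \eqref{phi-Q} and the lower bound in \eqref{curved}, we find, as $x\to\infty$,
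\begin{align}\label{h-est}
h^{(k)}(x)=O(x^{-k})\quad(k\geqslant0),\qquad
Q[h](x)\geqslant cx^{-3},\qquad h'(x)\leqslant-cx^{-2}.
\end{align}
The last bound follows by integrating $h''\geqslant Q[h]$. By symmetry, $j$ satisfies the same estimates.

Suppose that, on an interval of large $x$, a function $\delta$ satisfies
\begin{align}\label{delta}
\delta^{(k)}(x)=O(\varepsilon x^{-1-k}),\qquad k=0,1,2 .
\end{align}
Then $Q[h+\delta]=Q[h]+O(\varepsilon x^{-3})$. For small $\varepsilon$, it follows from \eqref{h-est} that $(h+\delta)'<0$ and $Q[h+\delta]>0$ on this interval.

\medskip
\noindent\emph{Step 2: the new curve.}
For $\tau\in\{s,t\}$, let $R_\tau:\Gamma\to\Gamma$ exchange the endpoints of each $\tau$-chord. It reverses the order on $\Gamma$, and its only fixed point is $P_\tau$, where $h'=-1/\tau$. So $P_s$ lies strictly to the left of $P_t$. The map $\Psi=R_tR_s$ preserves the order. It has no fixed point, since $R_sP=R_tP$ would force $P=P_s=P_t$.

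Let $J$ be the open arc from $P_s$ to $P_t$. Then $R_tJ$ is the open arc from $P_t$ to $\Psi P_s$. Hence the arcs $\Psi^nJ$ and $\Psi^nR_tJ$, $n\in\mathbb Z$, are pairwise disjoint, and they go to the two ends of $\Gamma$ as $n\to\pm\infty$. They are the arcs $gJ$, where $g$ runs over the alternating words in $R_s$ and $R_t$.

We extend $R_\tau$ to a neighborhood of $\Gamma\setminus\{P_\tau\}$ as follows. Take a point on the line of a $\tau$-chord whose distance from an endpoint $P$ is less than a quarter of the length of the chord, and translate it by the vector $R_\tau P-P$. The extended map is a smooth involution that preserves $x+\tau y$.

Fix a compact arc $I\subset J$ and a nonzero smooth function $\delta_0$ supported in the interior of the projection of $I$ on the $x$-axis. Let $I_\varepsilon$ be the graph of $h+\varepsilon\delta_0$ over this projection. We define $\wt\Gamma$ by replacing each arc $gI$ of $\Gamma$ with $gI_\varepsilon$. For a fixed word $g$ and small $\varepsilon$, the arc $gI_\varepsilon$ is well defined, it agrees with $gI$ near its ends, and it is the graph of a function within $O(\varepsilon)$ of $h$ in the $C^2$ norm. We need an estimate that is uniform in $g$.

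\medskip
\noindent\emph{Step 3: a uniform estimate.}
Use the coordinates $(x,e)$, where $e=y-h(x)$, for $x$ large and $|e|\leqslant1$. Call a smooth function $f(x,e)$ \emph{tame} if $\partial_x^k\partial_e^lf=O(x^{-k})$ for all $k,l\geqslant0$, and use the same word for functions of one variable. The chain rule gives the following fact: if $p$ is a tame function of one variable and $z(x,e)-\mu x$ is tame for some $\mu>0$, then $p(z)$ and $x\,\partial_e[p(z)]$ are tame.

Let $x_\tau^+(r)$ be the abscissa of the upper endpoint of the $\tau$-chord of level $r$. Then
\[
y_\tau^-=h(r-\tau y_\tau^-),\qquad x_\tau^+=j\big((r-x_\tau^+)/\tau\big),
\]
so $y_\tau^-$ and $x_\tau^+$ are tame, by \eqref{h-est} and implicit differentiation. Let $x^*$ be the abscissa of $R_s(x,y)$, and write $(x',y')=\Psi(x,y)$, $r=x+sy$ and $r'=x'+ty'$. By the definition of the extended maps,
\begin{align*}
x^*&=x_s^+(r)-s\,[y-y_s^-(r)], &
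r'&=\lambda r+(1-\lambda)x^*,\\
y'&=y_t^-(r')+\frac{x_t^+(r')-x^*}{t}, &
x'&=r'-ty'.
\end{align*}
These maps are defined for large $x$, because the chords are long and the distances to their endpoints are bounded. The functions $r-x$, $x^*$, $r'-\lambda x$, $y'$ and $x'-\lambda x$ are seen in turn to be tame. The coordinate $e'=y'-h(x')$ equals $y/\lambda$ plus a sum of tame functions evaluated at $r$, $r'$ and $x'$. Hence $x(\partial_ee'-1/\lambda)$ is tame. Since $e'=0$ when $e=0$, there are tame functions $f_1,f_2$ such that
\begin{align}\label{normal}
x'=\lambda x+f_1(x,e),\qquad
e'=\frac e\lambda\left[1+\frac{f_2(x,e)}{x}\right].
\end{align}

Now put $(x,e)=(\lambda^nu,\lambda^{-n}v)$ and $(x',e')=(\lambda^{n+1}u',\lambda^{-n-1}v')$. Then \eqref{normal} becomes the map $\Psi_n$ given by
\[
u'=u+\lambda^{-n-1}f_1(\lambda^nu,\lambda^{-n}v),\qquad
v'=v+\lambda^{-n}\,\frac vu\,f_2(\lambda^nu,\lambda^{-n}v).
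\]
It preserves the line $v=0$. On compact subsets of $(0,\infty)\times(-1,1)$, it differs from the identity by $O(\lambda^{-n})$ in the $C^3$ norm.

By \eqref{normal}, the abscissae of $\Psi^nI$ and $\Psi^nR_tI$, divided by $\lambda^n$, remain in a compact interval $\Lambda\subset(0,\infty)$ for $n\geqslant0$. Fix a compact rectangle in $(0,\infty)\times(-1,1)$ whose interior contains $\Lambda\times\{0\}$. The errors $O(\lambda^{-n})$ are summable. So, by the chain rule and induction, we can fix $n_0$ such that every composition
\[
G=(G_1,G_2)=\Psi_{n-1}\circ\cdots\circ\Psi_{n_0},\qquad n>n_0,
\]
is defined on this rectangle and lies within $1/2$ of the identity in the $C^3$ norm. Since $G_2(u,0)=0$, we have $G_2=vG_3$, with $G_3$ bounded in $C^2$ uniformly in $n$.

At scale $n_0$, each of $\Psi^{n_0}I_\varepsilon$ and $\Psi^{n_0}R_tI_\varepsilon$ is a graph $v=p(u)$ with $\|p\|_{C^2}=O(\varepsilon)$. For small $\varepsilon$, the function $G_1(u,p(u))$ has derivative at least $1/4$ and bounded second derivative, while $G_2(u,p(u))$ has $C^2$ norm $O(\varepsilon)$. The image under $G$ is therefore again a graph of $C^2$ norm $O(\varepsilon)$, uniformly in $n$. In the original coordinates, this is \eqref{delta}.

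By Step 1, the new arcs with $n\geqslant n_0$ have negative slope and are concave in the coordinates $(\xi,\eta)$. These two properties are unchanged when the axes are exchanged. After this exchange, the same argument applies to $\Psi^{-1}=R_sR_t$ and covers all sufficiently negative $n$. The finitely many remaining arcs are covered by Step 2, because $h'<0$ and $Q[h]>0$. By Lemma \ref{lem-adm}, for every small $\varepsilon$ the curve $\wt\Gamma$ bounds the level set $\wt D$ of a law in $\mathcal F_\alpha$ with scales $\sigma_1,\sigma_2$.

\medskip
\noindent\emph{Step 4: equality of the sums.}
Let $\tau\in\{s,t\}$. The curves $\Gamma$ and $\wt\Gamma$ agree near $P_\tau$, so $r_\tau=\wt r_\tau$. By construction, $R_\tau$ maps $\wt\Gamma\setminus\{P_\tau\}$ onto itself. It moves each point along its line $x+\tau y=r$ by the length of the chord of $D$ on that line. The point and its image are then the two endpoints of the chord of $\wt D$. Thus $m_\tau=\wt m_\tau$, and Proposition \ref{prop-sum} applies. Different values of $\varepsilon$ give different laws, which completes the proof.
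\end{proof}

\section{Applications}\label{sec-appl}

We first find the exact threshold for two standard models. In both cases, the model is compared with all laws in $\mathcal F$, and not only with the members of its own parametric family.

\subsection{The pair behind the unit-Fr\'echet distribution}

\cite{VQ25} obtained the UF distribution from
\begin{align}\label{UF}
F(x,y)=\exp\left\{-\left(\frac x{\sigma_1}\right)^{-\alpha}-\left(\frac y{\sigma_2}\right)^{-\alpha}
+\rho\left[\left(\frac x{\sigma_1}\right)^{\alpha}+\left(\frac y{\sigma_2}\right)^{\alpha}\right]^{-1}\right\},
\qquad0\leqslant\rho\leqslant1.
\end{align}
This is \eqref{cdf} with $A(w)=1-\rho w(1-w)$, the mixed model of \cite{Tawn88}.

\begin{corollary}
Two distinct weights identify the law \eqref{UF} if and only if $\rho=0$ or $\alpha>1/2$.
\end{corollary}

\begin{proof}
Here $B(w)=\rho w^2$ and $A''=2\rho$. Thus \eqref{flat} holds if $\rho=0$ or $\alpha>1/2$, and \eqref{curved} holds in the remaining case. The result follows from Theorems \ref{thm-two} and \ref{thm-never}.
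\end{proof}

Suppose that a pair with law in $\mathcal F$ has two weighted sums distributed as under \eqref{UF}. If $\alpha>1/2$, its share must follow the corresponding UF distribution. If $\alpha\leqslant1/2$ and $\rho>0$, this can fail even when the margins also agree, because distinct laws with the same margins have distinct share distributions \citep{CFG97}. Both shape estimates reported by \cite{VQ25}, namely $1.0590$ and $3.779$, lie above the threshold.

\subsection{The logistic model}

\begin{corollary}
Let $A(w)=[w^p+(1-w)^p]^{1/p}$ with $p>1$. Two distinct weights identify the corresponding law in $\mathcal F_\alpha$ if and only if $\alpha>1/p$.
\end{corollary}

\begin{proof}
We have
\[
A''(w)=(p-1)\,[w(1-w)]^{p-2}\,[w^p+(1-w)^p]^{1/p-2}.
\]
Hence $B(w)\asymp w^p$ near $0$, and $A^{(k)}(w)=O([w(1-w)]^{p-k})$ for $k\geqslant2$. So \eqref{flat} holds when $p>1/\alpha$, and \eqref{curved} holds when $p\leqslant1/\alpha$.
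\end{proof}

\subsection{Symmetry}

If $(X_1,X_2)^\top$ is exchangeable, then $W$ is symmetric about $1/2$. For $\alpha\geqslant1$, exchangeability reduces to a single univariate identity.

\begin{corollary}
Let $t>0$ with $t\neq1$. The identity $X_1+tX_2\eqd X_2+tX_1$ implies exchangeability for every law in $\mathcal F_\alpha$ if and only if $\alpha\geqslant1$. For every $\alpha>0$, the identities with $t=2$ and $t=3$ together imply exchangeability.
\end{corollary}

\begin{proof}
The vectors $(X_1,X_2)^\top$ and $(X_2,X_1)^\top$ always have the same sum with weight $1$. The positive statements follow from Theorem \ref{thm-two} with $T=\{1,t\}$ and from Theorem \ref{thm-dense} with $T=\{1,2,3\}$, since $\log3/\log2$ is irrational. For $\alpha<1$, Theorem \ref{thm-geom} with $q=\max\{t,1/t\}$ gives a counterexample.
\end{proof}

\section{Conclusions}\label{sec-concl}

We have characterized the families of linear combinations whose laws determine a bivariate extreme distribution with Fr\'echet margins of a common shape. The smallest number of weighted sums that identifies every such law is two for $\alpha\geqslant1$ and three for $\alpha<1$. In the second case, the weights must not lie in a geometric progression. For the dependent pair that generates the UF distribution, the change from two sums to three takes place at $\alpha=1/2$.

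These results concern exact identifiability. They give no rate at which the dependence function can be estimated from samples of the sums. Such rates, as well as margins with unequal shapes or unknown locations, are left for future work.

\end{document}
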